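\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iKG}{\mathrm{iKG}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Anchoring the Knowledge Gradient Algorithm:\\ Best Arm Identification up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for best arm identification (BAI) is rate optimal if its posterior error probability after $n$ samples is $p_n=e^{-n\Gamma+o(n)}$, with $\Gamma$ the largest possible exponent. For normal arms with known variances, we reduce the $o(n)$ to a bounded remainder. We first find that the improved knowledge gradient (iKG), with its published index, can miss the exponent $\Gamma$. We then combine that index with a known balance test, obtaining the anchored knowledge gradient (aKG). Under aKG, $-\log p_n$ equals $n\Gamma+\frac12\log n$, plus an explicit martingale, plus a term whose moments are bounded in $n$. No policy does better in expectation by more than a constant, even if it knows the true means. With a new stopping rule, aKG also solves the fixed-confidence problem with $\Gamma^{-1}[\log(1/\delta)+\frac12\log\log(1/\delta)]+O(1)$ expected samples. A matching minimax lower bound shows that the coefficient $\frac12$ is exact.
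\end{abstract}

\section{Introduction}

In best arm identification (BAI), an agent samples $k$ arms one at a time and then names the arm it believes to have the largest mean. One measure of progress is the posterior probability $p_n$ that the arm named after $n$ samples is wrong. Russo \cite{russo} identified the largest exponent $\Gamma$ at which $p_n$ can decay. For normal arms, the same $\Gamma$ solves the static allocation problem of Glynn and Juneja \cite{gj}. It also governs the fixed-confidence problem, where error probability $\delta$ costs $(1+o(1))\Gamma^{-1}\log(1/\delta)$ samples \cite{gk}.

Many policies reach this exponent. Examples are top-two methods with a tuned parameter \cite{russo,qkr}, modified complete expected improvement \cite{cr19}, top-two Thompson sampling with information-directed selection \cite{qy}, and the anchored top-two (AT2) algorithm \cite{bja}. Yang, Gao and Ho \cite{ygh} showed that the knowledge gradient (KG) \cite{fpd} does not reach it. They proposed the improved knowledge gradient (iKG), and their main theorem states that $-n^{-1}\log p_n\to\Gamma$ under iKG and that no algorithm has a larger exponent.

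A statement of this kind determines $p_n$ only up to a factor $e^{o(n)}$, and the quantitative versions known to us leave polynomial remainders. For AT2, with exploration parameter $\alpha\in(0,1)$, the sampling rates have error $O(n^{-3\alpha/8})$ and the stopping time has remainder $O(\log^{1-3\alpha/8}(1/\delta))$ \cite{bja}. The finite-time analyses in \cite{dkm} and \cite{pbc} lose $n^{1/2}$ and $n^{3/4}$, respectively, in the accumulated evidence, up to logarithmic factors. See also \cite{bgk} for finite-time bounds and \cite{ds} for recent work on optimal rates. Several of these papers treat more general models than ours. We work in the normal model of \cite{ygh}.

\textbf{Contributions.} We show that iKG, as defined in \cite{ygh}, is not rate optimal in general. It fails on every instance with equal variances and at least three arms. We repair it and call the result the anchored knowledge gradient (aKG). Our main theorem expands $-\log p_n$ under aKG up to a remainder with bounded moments, and proves that the same expansion is an upper bound for every algorithm. The loss of aKG against the best policy for the instance is therefore $O(1)$ in expectation, in place of $o(n)$. We then treat the fixed-confidence variant and determine its local minimax sample complexity up to an additive constant. To our knowledge, neither result was previously available for any algorithm with a general number of arms.

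The closest earlier works are those of Chen and Ryzhov \cite{cr19,cr23} and Bandyopadhyay, Juneja and Agrawal \cite{bja}. The test by which aKG chooses between the leading arm and a challenger appears there, the word ``anchor'' comes from \cite{bja}, and the idea of examining the interval between two pulls of an arm is used in \cite{cr19}. What is new is the precision of the analysis: we show that these intervals have stochastically bounded length. Higher-order results are known for static allocations \cite{spt}, for a single data stream \cite{da}, and for finitely many simple hypotheses \cite{keener,ll,ls}. A term $\frac12\log\log(1/\delta)$ is classical for open-ended tests of one parameter \cite{ps,pollak}. BAI has $k$ unknown parameters and adaptive sampling, and we show that the coefficient is nevertheless $\frac12$ for every $k$. Our stopping rule uses the method of mixtures \cite{robbins,kk}, and our lower bound follows the pattern of Rissanen's converse for universal coding \cite{rissanen}.

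\section{Improved Knowledge Gradient and its Limitations}

This section fixes the model, recalls iKG, and shows where it loses. Arm $i\in\{1,\dots,k\}$ gives independent $\mathcal N(\mu_i,\sigma_i^2)$ samples, with $\sigma_i>0$ known. Let $\Theta_a=\{\theta\in\R^k:\theta_a>\theta_j\ \forall j\ne a\}$ and $\Theta=\bigcup_a\Theta_a$. The true vector $\mu\in\Theta$ is fixed, and inferior arms may be tied. In round $t=0,1,\dots$ the agent pulls arm $I_t$, and $T_{t,i}$ counts the pulls of $i$ before round $t$. Algorithms may be randomized and begin by pulling each arm once.

Under the non-informative prior, the posterior $\Pi_t$ has independent coordinates $\mathcal N(\hat\mu_{t,i},\sigma_{t,i}^2)$, where $\hat\mu_{t,i}$ is the sample mean and $\sigma_{t,i}^2=\sigma_i^2/T_{t,i}$. The leader $I_t^*=\argmax_i\hat\mu_{t,i}$ is almost surely unique. For $j\ne I_t^*$ put
\[
\Delta_{t,j}=\hat\mu_{t,I_t^*}-\hat\mu_{t,j},\qquad v_{t,j}=\sigma_{t,I_t^*}^2+\sigma_{t,j}^2,\qquad Z_{t,j}=\frac{\Delta_{t,j}^2}{2v_{t,j}},\qquad Z_t=\min_{j\ne I_t^*}Z_{t,j}.
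\]
We study the posterior error probability
\[
p_n=\Pi_n\{\theta:\theta_j>\theta_{I_n^*}\text{ for some }j\},
\]
which is written $1-\PP\{I_n^*=I^*\}$ in \cite{ygh}. Here $\PP$ and $\E$ always refer to the data under the true means. The frequentist probability of a wrong selection at a fixed budget is a different quantity, for which tracking the optimal allocation need not give the exponent $\Gamma$ \cite{lw}.

For $\theta\in\Theta_a$ let $\Delta_j=\theta_a-\theta_j$. There are unique positive numbers $y_1,\dots,y_k$ with
\begin{equation}\label{y}
y_a+y_j=\Delta_j^2\quad(j\ne a),\qquad \frac{\sigma_a^2}{y_a^2}=\sum_{j\ne a}\frac{\sigma_j^2}{y_j^2}.
\end{equation}
Indeed, as $y_a$ runs over $(0,\min_j\Delta_j^2)$, the right side of the last equation minus the left side increases from $-\infty$ to $\infty$ with positive derivative. The solution is smooth in the gaps by the implicit function theorem. Define
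\begin{equation}\label{def}
\Gamma(\theta)=\Big(2\sum_{i=1}^k\frac{\sigma_i^2}{y_i}\Big)^{-1},\qquad w_i(\theta)=\frac{2\Gamma(\theta)\sigma_i^2}{y_i},\qquad x_j(\theta)=\theta_a-\frac{y_a}{\Delta_j}\quad(j\ne a).
\end{equation}
These are the familiar optimal exponent and sampling rates \cite{gj,gk}, and $x_j$ is the value at which a tie between arms $a$ and $j$ is hardest to rule out. The number $\Gamma=\Gamma(\mu)$ is the exponent in Theorem 1 of \cite{ygh}.

The iKG algorithm pulls the arm with the largest index $\iKG_{t,i}$. In Proposition 3 of \cite{ygh}, looking ahead replaces $\sigma_{t,i}^2$ by
\[
\frac{\sigma_i^2}{T_{t,i}+1}+\frac{\sigma_i^2}{(T_{t,i}+1)^2}=\sigma_{t,i}^2-d_{t,i},\qquad d_{t,i}=\frac{\sigma_i^2}{T_{t,i}(T_{t,i}+1)^2}.
\]
With $G_{t,j}(d)=e^{-Z_{t,j}}-\exp\{-\Delta_{t,j}^2/(2(v_{t,j}-d))\}$, the published index is thus
\begin{equation}\label{index}
\iKG_{t,j}=G_{t,j}(d_{t,j})\quad(j\ne I_t^*),\qquad \iKG_{t,I_t^*}=\sum_{j\ne I_t^*}G_{t,j}(d_{t,I_t^*}).
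\end{equation}
The decrement $d_{t,i}$ has order $T_{t,i}^{-3}$, whereas the optimal rates balance the \emph{squares} of the sample counts. This mismatch changes the exponent.

\begin{proposition}\label{p1}
Let $k=2$. Under iKG, almost surely,
\[
\lim_{n\to\infty}-\frac1n\log p_n=\frac{(\mu_1-\mu_2)^2}{2(\sigma_1^{2/3}+\sigma_2^{2/3})(\sigma_1^{4/3}+\sigma_2^{4/3})}.
\]
This is smaller than $\Gamma=(\mu_1-\mu_2)^2/(2(\sigma_1+\sigma_2)^2)$ whenever $\sigma_1\ne\sigma_2$.
\end{proposition}

\begin{proposition}\label{p2}
Let $k\ge3$, and suppose that no arm has a larger variance than the best arm. Under iKG, $\liminf_{n\to\infty}-\frac1n\log p_n<\Gamma$ almost surely.
\end{proposition}

So the attainment half of Theorem 1 of \cite{ygh} does not hold for the index \eqref{index}. Its proof treats the index as a derivative in $T_{t,i}$ and omits the arm-dependent factor $1/(T_{t,i}+2)$. The upper bound in that theorem is unaffected.

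\section{Anchored Knowledge Gradient}

We keep the index \eqref{index} for ranking the challengers. Whether to pull the leader is decided by the balance test of \cite{cr19,bja}. As in \cite{gk,bja} we add forced exploration, which almost surely acts only finitely often. Ties are broken arbitrarily, and a round costs $O(k)$ operations.

\begin{algorithm}[h]
\caption{aKG Algorithm}
\KwIn{$k\ge2$, $n\ge k$}
Pull each arm once\;
\For{$t=k,\dots,n-1$}{
\uIf{$\min_iT_{t,i}<\sqrt t$}{let $I_t$ be an arm with the fewest pulls\;}
\uElseIf{$T_{t,I_t^*}^2/\sigma_{I_t^*}^2<\sum_{j\ne I_t^*}T_{t,j}^2/\sigma_j^2$}{let $I_t=I_t^*$\;}
\Else{let $I_t\in\argmax_{j\ne I_t^*}\iKG_{t,j}$\;}
Pull $I_t$ and update the posterior\;}
\KwOut{$I_n^*$}
\end{algorithm}

To state the result, let $\mu\in\Theta_a$, evaluate \eqref{y} and \eqref{def} at $\mu$, and set
\begin{equation}\label{g}
g_j=-\frac{2\Gamma\Delta_j}{y_j}\quad(j\ne a),\qquad g_a=-\sum_{j\ne a}\frac{w_j}{w_a}g_j,\qquad V=\sum_{i=1}^kw_i\sigma_i^2g_i^2.
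\end{equation}
Under any algorithm, $M_n=\sum_ig_iT_{n,i}(\hat\mu_{n,i}-\mu_i)$ is a martingale with mean zero. Unless stated otherwise, positive constants $c,C$ depend only on $k$, the variances, and positive lower and upper bounds on the gaps of $\mu$. Constants $C_r$ may also depend on $r$. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{t1}
For $\mu\in\Theta$ and $n\ge k$, define $R_n$ by
\[
-\log p_n=n\Gamma+M_n+\tfrac12\log n+R_n.
\]
Under aKG, $\E|R_n|^r\le C_r$ for all $r\ge1$ and all $n\ge k$. Moreover, for every $z\in\R$,
\[
\Big|\E[-\log p_n]-n\Gamma-\tfrac12\log n\Big|\le C,\qquad \lim_{n\to\infty}\PP\Big\{\frac{-\log p_n-n\Gamma}{\sqrt{nV}}>z\Big\}=1-\Phi(z).
\]
Under any BAI algorithm, even one chosen with knowledge of $\mu$ and $n$, we have $\E(R_n^+)^r\le C_r$ and
\[
\E[-\log p_n]\le n\Gamma+\tfrac12\log n+C,\qquad \limsup_{n\to\infty}\PP\Big\{\frac{-\log p_n-n\Gamma}{\sqrt{nV}}>z\Big\}\le1-\Phi(z).
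\]
The constants do not depend on the algorithm.
\end{theorem}

By the Borel--Cantelli lemma, $R_n/n\to0$ and $M_n/n\to0$ almost surely under aKG, so Theorem \ref{t1} contains rate optimality. It also has a dynamic programming interpretation. Fix $\mu$ and take $-\log p_n$ as the terminal reward. Then aKG, which uses neither $\mu$ nor the horizon, is within a constant of the optimal value at every horizon.

The proof uses the challenger only through inequality \eqref{chall} in the appendix. It therefore also covers the rule that picks the challenger with the smallest $Z_{t,j}$, as AT2 does.

\section{The Fixed-Confidence Variant of BAI}

In this variant the agent chooses a stopping time $\tau$ and then names an arm $\hat I$. An algorithm is \emph{$\delta$-correct} if $\PP_\mu\{\tau<\infty,\hat I\ne a\}\le\delta$ for all $a$ and all $\mu\in\Theta_a$. The standard lower bound is $\Gamma(\mu)\E_\mu\tau\ge\log(1/(2.4\delta))$ \cite{gk}. We take $\delta\le1/e$ and write
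\[
L=\log(1/\delta),\qquad \beta=L+\tfrac12\log L.
\]

\subsection{A Stopping Rule}

A mixture likelihood ratio pays about $\frac12\log L$ for each direction in which its prior is spread out. Under the optimal allocation, the instances that are most easily confused with a given tied instance form a curve. It is therefore enough to spread the prior along that curve, provided the allocation is followed closely. This motivates the following rule.

Let $\gamma=(\sigma_{\min}/(4\sigma_{\max}))^2$ and $\omega(s)=s^2/2+3s-\log s$. For $j\ne I_t^*$ define
\begin{align*}
\hat x_{t,j}&=\hat\mu_{t,I_t^*}-\Delta_{t,j}\,\sigma_{t,I_t^*}^2/v_{t,j},\\
K_{t,j}&=\log\frac{k-1}{\gamma}+\sum_{i=1}^k\omega(\sqrt L\,\sigma_{t,i})+\Delta_{t,j}+\sqrt L\,\big|\hat x_{t,j}-x_j(\hat\mu_t)\big|.
\end{align*}
The last term charges for deviations from the optimal allocation. Computing it requires one scalar root of \eqref{y}. The rule is
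\begin{equation}\label{stop}
\tau=\inf\{t\ge k:Z_{t,j}\ge\beta+K_{t,j}\text{ for all }j\ne I_t^*\},\qquad \hat I=I_\tau^*.
\end{equation}

\begin{proposition}\label{p3}
With any sampling policy, rule \eqref{stop} is $\delta$-correct.
\end{proposition}

The aKG-$\delta$ algorithm samples as aKG does and stops by \eqref{stop}.

\begin{theorem}\label{t2}
For every $\mu\in\Theta$ and $\delta\le1/e$, the aKG-$\delta$ algorithm satisfies
\[
\Gamma(\mu)\,\E_\mu\tau\le\log\frac1\delta+\frac12\log\log\frac1\delta+C.
\]
\end{theorem}

\subsection{A Matching Lower Bound}

An algorithm tailored to one instance can avoid the $\log\log$ term at that instance (see the remark in Appendix \ref{appD}). No algorithm can avoid it on a set of positive volume.

\begin{theorem}\label{t3}
Let $U\subset\Theta$ be compact. There is a constant $C_U$ such that, for every $\delta\le1/e$ and every $\delta$-correct algorithm,
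\begin{equation}\label{kraft}
\int_U\exp\{-\Gamma(\mu)\E_\mu\tau\}\,d\mu\le\frac{C_U\,\delta}{\sqrt{\log(1/\delta)}}.
\end{equation}
Consequently, if $U$ has positive volume, then as $\delta\to0$,
\[
\inf_{\delta\text{-correct}}\ \sup_{\mu\in U}\ \Gamma(\mu)\E_\mu\tau=\log\frac1\delta+\frac12\log\log\frac1\delta+O(1).
\]
Further, for any family of $\delta$-correct algorithms with stopping times $\tau_\delta$, the set of $\mu$ at which $\E_\mu\tau^{\text{aKG-}\delta}-\E_\mu\tau_\delta\to\infty$ as $\delta\to0$ has Lebesgue measure zero.
\end{theorem}

\section{Numerical Examples}

We evaluate the formulas on two instances. The values are exact calculations, and we report no simulations.

\textbf{Example 1.} Take two arms with gap $1$ and standard deviations $8$ and $1$. The optimal rates are $(8/9,1/9)$ and $\Gamma=1/162$. The iKG rates converge to $(4/5,1/5)$, which gives the exponent $1/170$.

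\textbf{Example 2.} Take ten arms with unit variances and means $(1,0,\dots,0)$. Then $y_1=1/4$, $y_j=3/4$, $w=(1/4,1/12,\dots,1/12)$, $\Gamma=1/32$ and $V=1/48$. By Proposition \ref{p2}, iKG misses this exponent. Under aKG, $-\log p_n$ has mean $n/32+\frac12\log n+O(1)$ and asymptotically normal fluctuations of size $\sqrt{n/48}$. The expected sample size of aKG-$\delta$ is at most $32\log(1/\delta)+16\log\log(1/\delta)+O(1)$.

\section{Conclusion}

The iKG index does not divide the budget correctly between the leader and its challengers. Once a balance test makes that division, the policy is optimal up to an additive constant, both for the expected log posterior error and, in the local minimax sense, for the sample size at fixed confidence. Our constants depend on the instance and have not been optimized, so rule \eqref{stop} may be conservative at moderate $\delta$. We have not treated non-normal samples or unknown variances.

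\begin{thebibliography}{99}\small
\bibitem{russo} D. Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 2020.
\bibitem{gj} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{gk} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{qkr} C. Qin, D. Klabjan and D. Russo. Improving the expected improvement algorithm. \emph{NeurIPS}, 2017.
\bibitem{cr19} Y. Chen and I. O. Ryzhov. Complete expected improvement converges to an optimal budget allocation. \emph{Advances in Applied Probability}, 2019.
\bibitem{qy} C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319.
\bibitem{bja} A. Bandyopadhyay, S. Juneja and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. \emph{NeurIPS}, 2024.
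\bibitem{ygh} L. Yang, S. Gao and C. P. Ho. Improving the knowledge gradient algorithm. \emph{NeurIPS}, 2023.
\bibitem{fpd} P. I. Frazier, W. B. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. \emph{SIAM Journal on Control and Optimization}, 2008.
\bibitem{dkm} R. Degenne, W. M. Koolen and P. M\'enard. Non-asymptotic pure exploration by solving games. \emph{NeurIPS}, 2019.
\bibitem{pbc} R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
\bibitem{bgk} A. Barrier, A. Garivier and T. Koc\'ak. A non-asymptotic approach to best-arm identification for Gaussian bandits. \emph{AISTATS}, 2022.
\bibitem{ds} R. Degenne and G. Serr\'e. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
\bibitem{cr23} Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. \emph{Management Science}, 2023.
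\bibitem{spt} X. Shi, Y. Peng and B. Tuffin. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.
\bibitem{da} V. Deep and S. Agrawal. Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520.
\bibitem{keener} R. Keener. Second order efficiency in the sequential design of experiments. \emph{Annals of Statistics}, 1984.
\bibitem{ll} S. P. Lalley and G. Lorden. A control problem arising in the sequential design of experiments. \emph{Annals of Probability}, 1986.
\bibitem{ls} J. Liu and Y. Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685.
\bibitem{ps} M. Pollak and D. Siegmund. Approximations to the expected sample size of certain sequential tests. \emph{Annals of Statistics}, 1975.
\bibitem{pollak} M. Pollak. Optimality and almost optimality of mixture stopping rules. \emph{Annals of Statistics}, 1978.
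\bibitem{robbins} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 1970.
\bibitem{kk} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{JMLR}, 2021.
\bibitem{rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 1984.
\bibitem{lw} Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
\bibitem{wood} M. Woodroofe. \emph{Nonlinear Renewal Theory in Sequential Analysis}. SIAM, 1982.
\end{thebibliography}

\appendix

\section{Proof of Propositions 1 and 2}

We begin with conventions and two lemmas that are also used later. The norm $\|\cdot\|$ is the maximum norm, and $A\asymp B$ means $cB\le A\le CB$. Except in Appendix \ref{appC}, the true best arm is arm $1$. The $m$-th pull of arm $i$ returns $\mu_i+\xi_{i,m}$, where the independent noises $\xi_{i,m}\sim\mathcal N(0,\sigma_i^2)$ are drawn in advance.

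A union bound gives $1-\Phi(\sqrt{2Z_n})\le p_n\le(k-1)(1-\Phi(\sqrt{2Z_n}))$. Since $1-\Phi(\sqrt{2z})\asymp e^{-z}/\sqrt{1+z}$ for $z\ge0$,
\begin{equation}\label{mills}
\big|-\log p_n-Z_n-\tfrac12\log(1+Z_n)\big|\le C.
\end{equation}

Fix $\theta\in\Theta_a$ and evaluate \eqref{y}, \eqref{def} and \eqref{g} at $\theta$. Put $q_a=1$ and $q_j=2\Gamma\sigma_j^2\Delta_j^2/y_j^2$ for $j\ne a$. The $q_j$ are the dual variables of the allocation problem \cite{qy}. For $N\in(0,\infty)^k$ and $m\in\R^k$, let
\[
P_i=\frac{N_i}{\sigma_i^2},\qquad z_j(N,m)=\frac{(m_a-m_j)^2}{2(1/P_a+1/P_j)},\qquad \bar x_j(N,m)=\frac{P_am_a+P_jm_j}{P_a+P_j}.
\]
When $I_t^*=a$, we have $Z_{t,j}=z_j(T_t,\hat\mu_t)$ and $\hat x_{t,j}=\bar x_j(T_t,\hat\mu_t)$. Substitution gives $z_j(w(\theta),\theta)=\Gamma(\theta)$ and $\bar x_j(w(\theta),\theta)=x_j(\theta)$.

\begin{lemma}\label{l1}
We have
\begin{equation}\label{dual}
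\sum_{j\ne a}q_j=1,\qquad \sum_{j\ne a}q_j\frac{(\theta_a-x_j)^2}{2\sigma_a^2}=\Gamma,\qquad q_j\frac{(\theta_j-x_j)^2}{2\sigma_j^2}=\Gamma\quad(j\ne a),
\end{equation}
and, for all $N$ and $m$,
\begin{equation}\label{id}
\sum_{j\ne a}q_j\Big[z_j(N,m)+\frac{P_a+P_j}2\big(\bar x_j(N,m)-x_j\big)^2\Big]=\sum_{i=1}^kN_i\Big[\Gamma+g_i(m_i-\theta_i)+q_i\frac{(m_i-\theta_i)^2}{2\sigma_i^2}\Big].
\end{equation}
If $\sum_iN_i=1$, then $\min_jz_j(N,\theta)\le\Gamma$, with equality only for $N=w(\theta)$.
\end{lemma}

\begin{proof}
By \eqref{y}, $\sum_{j\ne a}q_j=2\Gamma\sum_{j\ne a}\sigma_j^2(y_j+y_a)/y_j^2=2\Gamma\sum_i\sigma_i^2/y_i=1$. The rest of \eqref{dual} follows from \eqref{y}, $\theta_a-x_j=y_a/\Delta_j$ and $x_j-\theta_j=y_j/\Delta_j$. These formulas also give $g_j=q_j(\theta_j-x_j)/\sigma_j^2$ and $g_a=\sum_{j\ne a}q_j(\theta_a-x_j)/\sigma_a^2$.

By completing the square, the bracket on the left of \eqref{id} equals $\frac12P_a(m_a-x_j)^2+\frac12P_j(m_j-x_j)^2$. Expanding around $\theta$ proves \eqref{id}. For the last claim, take $m=\theta$. Equality forces $\bar x_j(N,\theta)=x_j$ for every $j$, which determines all the ratios $N_j/N_a$.
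\end{proof}

\begin{lemma}\label{l2}
For almost every noise array, the following holds for all sequences $T_n$ of positive integer vectors with $\sum_iT_{n,i}=n$. If $\liminf-\frac1n\log p_n\ge\Gamma$ along a subsequence, then $\hat\mu_n\to\mu$ and $T_n/n\to w(\mu)$ along it.
\end{lemma}

\begin{proof}
Suppose the strong law holds for each arm. The sample means are then bounded, so $Z_n$ is at most a path-dependent constant times $\min_iT_{n,i}$. By \eqref{mills}, $\liminf Z_n/n\ge\Gamma$ along the subsequence. Hence all counts grow linearly and $\hat\mu_n\to\mu$. Every limit point $N$ of $T_n/n$ is positive and satisfies $\min_jz_j(N,\mu)\ge\Gamma$. By Lemma \ref{l1}, $N=w(\mu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
For $k=2$, the two indices are values of the same function $G_{t,j}$, which is almost surely strictly increasing. So iKG pulls the arm with the larger $d_{t,i}$. Since $d_{t,i}\to0$ if arm $i$ is pulled infinitely often, both arms are pulled infinitely often. The sequence $\log(d_{t,1}/d_{t,2})$ thus steps toward zero whenever it is nonzero, reaches or crosses zero infinitely often, and has vanishing increments. It converges to zero, so $T_{t,1}/T_{t,2}\to(\sigma_1/\sigma_2)^{2/3}$. The limit follows from \eqref{mills} and the strong law. The strict inequality is the Cauchy--Schwarz inequality.
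\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Take a noise array as in Lemma \ref{l2}, and suppose that the lower limit is at least $\Gamma$. Then $\hat\mu_t\to\mu$ and $T_t/t\to w$. Thus $Z_{t,j}d_{t,i}/v_{t,j}=O(1/t)$, and
\[
G_{t,j}(d_{t,i})=(1+o(1))\,e^{-Z_{t,j}}Z_{t,j}d_{t,i}/v_{t,j}\qquad(i\in\{1,j\}).
\]
It follows that
\[
\frac{\iKG_{t,1}}{\max_{j\ne1}\iKG_{t,j}}\le(1+o(1))\sum_{j\ne1}\frac{d_{t,1}}{d_{t,j}}\longrightarrow\sum_{j\ne1}\alpha_j^{3/2}\frac{\sigma_j}{\sigma_1},\qquad \alpha_j=\frac{w_j^2/\sigma_j^2}{w_1^2/\sigma_1^2}.
\]
There are at least two $\alpha_j$, and by \eqref{y} they are positive with sum one. Since $\sigma_j\le\sigma_1$, the limit is less than one. So arm $1$ is pulled only finitely often, which contradicts $w_1>0$.
\end{proof}

\section{Proof of Theorem 1}

We establish a regularity property of $x_j$, then linear growth of the counts, then a sharp bound on the sampling rates. The expansion and its converse follow from these. Write
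\[
S_{t,i}=\sum_{m\le T_{t,i}}\xi_{i,m},\qquad Q_t=\frac{\|S_t\|^2}t,\qquad \Lambda_t=t\Gamma+M_t,\qquad \underline T_t=\min_iT_{t,i},
\]
where $M_t=\sum_ig_iS_{t,i}$ for all $t\ge0$. For every real $u$, the process $\exp(uS_{t,i}-u^2\sigma_{\max}^2t/2)$ is a supermartingale. Hence, for any algorithm and fixed $s<t$,
\begin{equation}\label{subg}
\PP\{\|S_t-S_s\|>z\}\le2k\exp\{-z^2/(2\sigma_{\max}^2(t-s))\}.
\end{equation}
In particular, $\PP\{Q_t>z\}\le Ce^{-cz}$.

\begin{lemma}\label{l3}
Fix $a\ne b$. Let $x^{ab}(\theta)=x_b(\theta)$ on $\Theta_a$ and $x^{ab}(\theta)=\theta_a$ elsewhere. Then $|x^{ab}(\theta)-x^{ab}(\theta')|\le2\|\theta-\theta'\|_1$ on $\R^k$. Also, for measurable $f\ge0$,
\begin{equation}\label{cov}
\int_{\R^k}f\big(x^{ab}(\theta),(\theta_l)_{l\ne a}\big)\,d\theta\le\gamma^{-1}\int_{\R^k}f.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{y}, $y_a$ is increasing in each gap and homogeneous of degree two in the gaps. So the numbers $e_l=(\Delta_l/y_a)\,\partial y_a/\partial\Delta_l$ are nonnegative with sum $2$. Put $\rho_l=\sqrt{y_a}/\Delta_l\in(0,1)$. On $\Theta_a$,
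\begin{align*}
\frac{\partial x_b}{\partial\theta_l}&=e_l\rho_l\rho_b-\mathbf 1\{l=b\}\rho_b^2\in[-1,2]\qquad(l\ne a),\\
\frac{\partial x_b}{\partial\theta_a}&=1+\rho_b^2-\rho_b\sum_{l\ne a}e_l\rho_l\in[(1-\rho_b)^2,2].
\end{align*}
Equation \eqref{y} gives $y_a/y_b\le\sigma_a/\sigma_b$. Therefore $1-\rho_b\ge\frac12(1-\rho_b^2)\ge\sigma_b/(2(\sigma_a+\sigma_b))\ge\sqrt\gamma$.

Since $y_a/\Delta_b\le\min_l\Delta_l$, the extension $x^{ab}$ is continuous across the boundary of the convex set $\Theta_a$. The Lipschitz bound follows by integrating along segments. Moreover, $x^{ab}$ increases in $\theta_a$ with slope at least $\gamma$, and changing this one variable gives \eqref{cov}.
\end{proof}

Now run aKG. Let $0<\eta\le\min_j\Delta_j/4$. The constants in Lemma \ref{l4}, and in the proof of Lemma \ref{l5} up to the point where $\eta$ is chosen, do not depend on $\eta$. Let $\nu_0$ be the least $s\ge k$ such that $\|\hat\mu_t-\mu\|\le\eta$ for all $t\ge s$.

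Call a round \emph{forced} if $\underline T_t<\sqrt t$. For $t\ge2k$, either some round in $[t/2,t]$ is unforced, or the smallest count rises at least once in every $k$ of these rounds. So $\underline T_t\ge c\sqrt t$ for all $t\ge k$. A union bound over arms and sample sizes gives, with constants depending on $\eta$,
\begin{equation}\label{nu}
\PP\{\nu_0>s\}\le Ce^{-c\sqrt s}.
\end{equation}

For $t\ge\nu_0$ we have $I_t^*=1$, $\Delta_{t,j}\asymp1$ and $Z_{t,j}\asymp\min(T_{t,1},T_{t,j})$. Also $d_{t,j}\le v_{t,j}/4$, so
\[
\iKG_{t,j}=e^{-Z_{t,j}}(1-e^{-h_j}),\qquad h_j=\frac{\Delta_{t,j}^2d_{t,j}}{2v_{t,j}(v_{t,j}-d_{t,j})}\asymp\frac{\min(T_{t,1},T_{t,j})^2}{T_{t,j}^3}\le1.
\]
The factor $1-e^{-h_j}$ thus lies between $c\underline T_t^2/t^3$ and $C/\underline T_t$. If $j\ne1$ is pulled in an unforced round $t\ge\nu_0$, it follows that
\begin{equation}\label{chall}
Z_{t,j}\le Z_t+3\log(t/\underline T_t)+C.
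\end{equation}
Define the anchor $B_t=T_{t,1}/\sigma_1-(\sum_{j\ne1}T_{t,j}^2/\sigma_j^2)^{1/2}$.

\begin{lemma}\label{l4}
For all $t\ge C\nu_0$, round $t$ is unforced, $\underline T_t\ge ct$, and $|B_t|\le1/\sigma_{\min}$.
\end{lemma}

\begin{proof}
Each pull changes $B_t$ by at most $1/\sigma_{\min}$. After $\nu_0$, an unforced pull raises $B_t$ if $B_t<0$ and lowers it otherwise. In such a round,
\begin{equation}\label{contract}
|B_{t+1}|\le\max(|B_t|,1/\sigma_{\min}).
\end{equation}
At most $k(\sqrt t+1)$ rounds before $t$ are forced, so $|B_t|\le C(\nu_0+\sqrt t)$. The larger of the two terms in $B_t$ is at least $t/(k\sigma_{\max})$. Hence there are $c_1,C_1$ such that, for $t\ge C_1\nu_0$, we have $T_{t,1}\ge c_1t$ and $T_{t,j}\ge c_1t$ for some $j\ne1$.

Take $t\ge C_2\nu_0$ with $C_2$ large, and let $u<t$ be the last round in which this arm $j$ was pulled. Then $u\ge T_{u,j}\ge c_1t-1\ge\max(C_1\nu_0,\sqrt t)$. So round $u$ is unforced, $T_{u,1}\ge c_1u$, and $Z_{u,j}\ge ct$. By \eqref{chall},
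\[
C\underline T_u\ge Z_u\ge ct-3\log t-C.
\]
After enlarging $C_2$, this gives $\underline T_t\ge c_2t\ge\sqrt t$ for all $t\ge t_0=\lceil C_2\nu_0\rceil$.

By round $\lceil2t_0/c_2\rceil$ every count exceeds $t_0$, so every arm has been pulled in an unforced round since $t_0$. The anchor has therefore taken both a negative and a nonnegative value in that period. At the change of sign it has absolute value at most $1/\sigma_{\min}$, and \eqref{contract} preserves this bound.
\end{proof}

We measure the recent noise by
\[
Y_t=\max_{0\le u\le t}\big(\|S_t-S_u\|-\eta(t-u)\big)\ge0.
\]

\begin{lemma}\label{l5}
For a sufficiently small constant $\eta$, there is $\nu=C\nu_0$ such that, for all $t\ge\nu$ and $j\ne1$,
\begin{gather}
Z_{t,j}-Z_t\le C(1+Y_t),\label{spread}\\
\|T_t-t\,w(\hat\mu_t)\|\le C(1+Y_t),\qquad |\hat x_{t,j}-x_j(\hat\mu_t)|\le C(1+Y_t)/t,\label{track}\\
|Z_t-\Lambda_t|\le C(1+Y_t+Q_t).\label{lin}
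\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: the time since the last pull.} Fix $j\ne1$, let $s<t$ be the last round in which $j$ was pulled, and put $m=t-s$. We claim that $m\le C(1+Y_t)$.

Since $s\ge T_{t,j}-1\ge ct-1$, we may choose $\nu$ so that Lemma \ref{l4} applies throughout $[s,t]$. On this interval all counts and all $Z_{u,i}$ are of order $t$. For $u\in[s,t]$,
\[
\hat\mu_{t,i}-\hat\mu_{u,i}=\frac{S_{t,i}-S_{u,i}-(T_{t,i}-T_{u,i})(\hat\mu_{u,i}-\mu_i)}{T_{t,i}},
\]
and hence
\begin{equation}\label{move}
\|\hat\mu_t-\hat\mu_u\|\le C(Y_t+\eta m)/t.
\end{equation}

Let $\rho=\max_{i\ne1}T_{t,i}/T_{s,i}>1$, attained at arm $l$, and put $\epsilon=1-1/\rho$. The bounds on $B_s$ and $B_t$ give $T_{t,1}/\rho\le T_{s,1}+C$. Adding the other arms gives $t/\rho\le s+C$, that is,
\begin{equation}\label{eps}
\epsilon\ge(m-C)/t.
\end{equation}
If $l=j$, then $\epsilon=1/T_{t,j}\le C/t$ and the claim holds.

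Otherwise let $u\in(s,t)$ be the last round in which $l$ was pulled. Then $T_{u,l}=T_{t,l}-1$ and $T_{u,j}=T_{s,j}+1$. The number $\epsilon'=1-T_{s,1}/T_{u,1}$ satisfies $0\le\epsilon'\le\epsilon+C/t$. With $\alpha_i=\sigma_{s,i}^2/v_{s,i}\in[c,1]$,
\[
\frac{v_{u,j}}{v_{s,j}}=1-(1-\alpha_j)\epsilon'+O(1/t),\qquad \frac{v_{u,l}}{v_{s,l}}=1-(1-\alpha_l)\epsilon'-\alpha_l\epsilon+O(1/t).
\]
Subtracting and using \eqref{eps},
\begin{equation}\label{drift}
\frac{v_{u,j}}{v_{s,j}}-\frac{v_{u,l}}{v_{s,l}}=\alpha_l(\epsilon-\epsilon')+\alpha_j\epsilon'+O(1/t)\ge c\epsilon-\frac Ct\ge\frac{cm-C}t.
\end{equation}
On the other hand, \eqref{chall} in rounds $s$ and $u$ shows that $Z_{s,j}/Z_{s,l}$ and $Z_{u,l}/Z_{u,j}$ are at most $1+C/t$. The estimated gaps are bounded above and below, so \eqref{move} gives
\[
\frac{v_{u,j}/v_{s,j}}{v_{u,l}/v_{s,l}}=\frac{Z_{s,j}}{Z_{s,l}}\,\frac{Z_{u,l}}{Z_{u,j}}\Big(\frac{\Delta_{u,j}\Delta_{s,l}}{\Delta_{s,j}\Delta_{u,l}}\Big)^2\le1+\frac{C(1+Y_t+\eta m)}t.
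\]
Since $v_{u,l}\le v_{s,l}$, the left side of \eqref{drift} is at most $C(1+Y_t+\eta m)/t$. Thus $m\le C_3(1+Y_t+\eta m)$, with $C_3$ independent of $\eta$. Fixing $\eta\le1/(2C_3)$ proves the claim.

\emph{Step 2: balance among the challengers.} By \eqref{move} and Step 1, for every $i\ne1$,
\[
|Z_{t,i}-Z_{s,i}|\le C(m+t\|\hat\mu_t-\hat\mu_s\|)\le C(1+Y_t).
\]
Together with $Z_{s,j}\le Z_s+C$, which is \eqref{chall}, this proves \eqref{spread}.

\emph{Step 3: the sampling rates.} Let $N$ equal $T_t$, except that $N_1=T_{t,1}-\sigma_1B_t$. Then $\|N-T_t\|\le C$, all $N_i\asymp t$, and $N_1^2/\sigma_1^2=\sum_{j\ne1}N_j^2/\sigma_j^2$. Define $\theta\in\Theta_1$ by
\[
\theta_1=\hat\mu_{t,1},\qquad(\theta_1-\theta_j)^2=2Z_t(\sigma_1^2/N_1+\sigma_j^2/N_j).
\]
The numbers $y_i=2Z_t\sigma_i^2/N_i$ solve \eqref{y} for $\theta$, so $w(\theta)=N/\sum_iN_i$.

The gaps of $\theta$ and of $\hat\mu_t$ lie in a fixed compact box in $(0,\infty)^{k-1}$, on which $w$ is Lipschitz. Also $(\theta_1-\theta_j)^2=\Delta_{t,j}^2Z_t/Z_{t,j}+O(1/t)$, so \eqref{spread} gives $\|\theta-\hat\mu_t\|\le C(1+Y_t)/t$. This proves the first bound in \eqref{track}. The second follows because $\hat x_{t,j}=\bar x_j(T_t/t,\hat\mu_t)$ and $x_j(\hat\mu_t)=\bar x_j(w(\hat\mu_t),\hat\mu_t)$, with both weight vectors bounded away from zero.

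\emph{Step 4: linearization.} Both $\hat x_{t,j}$ and $x_j(\hat\mu_t)$ lie between $\hat\mu_{t,j}$ and $\hat\mu_{t,1}$, so their distance is at most $C$. With \eqref{track}, this gives $t(\hat x_{t,j}-x_j(\hat\mu_t))^2\le C(1+Y_t)$. Lemma \ref{l3} gives $t(x_j(\hat\mu_t)-x_j(\mu))^2\le Ct\|\hat\mu_t-\mu\|^2\le CQ_t$. Now \eqref{id} with $(\theta,N,m)=(\mu,T_t,\hat\mu_t)$ shows that
\[
\Big|\sum_{j\ne1}q_jZ_{t,j}-\Lambda_t\Big|\le C(1+Y_t+Q_t).
\]
Since $\sum_{j\ne1}q_j=1$, \eqref{lin} follows from \eqref{spread}.
\end{proof}

From now on $\eta$ is fixed, and \eqref{nu} also holds for $\nu$. By \eqref{subg},
\begin{equation}\label{Y}
\PP\{Y_t>z\}\le\sum_{m\ge1}2k\exp\{-(\eta m+z)^2/(2\sigma_{\max}^2m)\}\le Ce^{-cz}.
\end{equation}

\paragraph{The expansion under aKG.} On $\{\nu\le n\}$ we have $Z_n\asymp n$, so \eqref{mills} and \eqref{lin} give $|R_n|\le C(1+Y_n+Q_n)$. Each moment of this bound is bounded in $n$. On $\{\nu>n\}$ we use the crude bound $|R_n|\le Cn(1+\|S_n\|^2)$, whose moments grow polynomially in $n$. By \eqref{nu} and the Cauchy--Schwarz inequality, this event also contributes a bounded amount. Hence $\E|R_n|^r\le C_r$. The statement about the mean follows from $\E M_n=0$.

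\paragraph{The bound for any algorithm.} Let $\chi_n=\sum_i(\hat\mu_{n,i}-\mu_i)^2/\sigma_{n,i}^2$. A union bound over arms and sample sizes gives $\PP\{\chi_n>z\}\le2kn\,e^{-z/(2k)}$.

If $I_n^*\ne1$, then $\Delta_{n,1}\le\sqrt{v_{n,1}\chi_n}$ by the Cauchy--Schwarz inequality, so $Z_n\le\chi_n$. If $I_n^*=1$, then $\Delta_{n,j}\le\Delta_j+\sqrt{v_{n,j}\chi_n}$ for all $j\ne1$, so $Z_n\le C\underline T_n+\chi_n$. There is thus a constant $c_3$ such that
\[
Z_n\le n\Gamma/2+\chi_n\qquad\text{unless $I_n^*=1$ and $\underline T_n\ge c_3n$.}
\]
In the remaining case, \eqref{id} gives $Z_n\le\Lambda_n+\chi_n/2\le\Lambda_n+CQ_n$. Because $|M_n|\le n\Gamma/4+CQ_n$, in every case
\[
Z_n-\Lambda_n\le CQ_n+(\chi_n-n\Gamma/4)^+.
\]
Each moment of the right side is bounded, uniformly in $n$ and in the algorithm. The same is then true of $(1+Z_n)/n$. By \eqref{mills}, $R_n\le Z_n-\Lambda_n+(1+Z_n)/n+C$. This proves $\E(R_n^+)^r\le C_r$ and the bound on the mean.

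\paragraph{The normal limit.} Let $M_n^\circ=\sum_ig_i\sum_{m\le nw_i}\xi_{i,m}$, which is centered normal with variance $nV+O(1)$. For $\epsilon,\zeta>0$ and any algorithm, Kolmogorov's maximal inequality gives
\[
\PP\{\|T_n/n-w\|\le\epsilon,\ |M_n-M_n^\circ|>\zeta\sqrt n\}\le C(\epsilon+1/n)/\zeta^2.
\]
Let $A_n=\{-\log p_n>n\Gamma+z\sqrt{nV}\}$, running the algorithms for all $n$ on the same noise array. By Lemma \ref{l2}, $\PP\{A_n,\ \|T_n/n-w\|>\epsilon\}\to0$. Since $R_n^+$ is bounded in probability,
\[
\limsup_{n\to\infty}\PP(A_n)\le1-\Phi(z-2\zeta/\sqrt V)+C\epsilon/\zeta^2.
\]
Letting $\epsilon\to0$ and then $\zeta\to0$ gives the upper bound. Under aKG, $T_n/n\to w$ in probability by \eqref{track}, so $(M_n-M_n^\circ)/\sqrt n\to0$ in probability. As $|R_n|$ is bounded in probability, the normal limit follows. \qed

\section{Proof of Proposition 3}\label{appC}

Let the true mean vector be $\lambda\in\Theta_b$ and fix $a\ne b$. It suffices to show that the rule stops and names $a$ with probability at most $\delta/(k-1)$.

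Put $\kappa=\sqrt L\ge1$, and let $\phi_s(u)=\frac s2e^{-s|u|}$ be the Laplace density with rate $s$. Define
\[
f(\theta)=\gamma\,\phi_\kappa\big(x^{ab}(\theta)-\lambda_a\big)\,\phi_1(\theta_b-\lambda_b)\prod_{l\ne a,b}\phi_\kappa(\theta_l-\lambda_l).
\]
By \eqref{cov}, $\int f\le1$. With $D_t(\theta)=\sum_i(\hat\mu_{t,i}-\theta_i)^2/(2\sigma_{t,i}^2)$, the likelihood ratio of $\theta$ to $\lambda$ is $e^{D_t(\lambda)-D_t(\theta)}$. Therefore
\[
W_t=\int e^{D_t(\lambda)-D_t(\theta)}f(\theta)\,d\theta=e^{D_t(\lambda)}\prod_{i=1}^k(\sqrt{2\pi}\,\sigma_{t,i})\int f\,d\Pi_t\qquad(t\ge k)
\]
is a nonnegative martingale under $\lambda$, with mean at most one.

Suppose that $I_t^*=a$. Let $\hat\lambda$ be $\hat\mu_t$ with coordinates $a$ and $b$ replaced by $\hat x_{t,b}$. This point minimizes $D_t$ over the half-space $\{\theta_a\le\theta_b\}$, which contains $\lambda$, and $D_t(\hat\lambda)=Z_{t,b}$. With $u_i=|\hat\lambda_i-\lambda_i|$, the Pythagorean inequality for projections gives
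\[
D_t(\lambda)\ge Z_{t,b}+\sum_i\frac{u_i^2}{2\sigma_{t,i}^2}.
\]
By Lemma \ref{l3} and the triangle inequality,
\begin{align*}
|x^{ab}(\theta)-\lambda_a|&\le2\|\theta-\hat\mu_t\|_1+|x_b(\hat\mu_t)-\hat x_{t,b}|+u_a,\\
|\theta_b-\lambda_b|&\le|\theta_b-\hat\mu_{t,b}|+\Delta_{t,b}+u_b,\\
|\theta_l-\lambda_l|&\le|\theta_l-\hat\mu_{t,l}|+u_l\qquad(l\ne a,b).
\end{align*}
The posterior mean of $|\theta_i-\hat\mu_{t,i}|$ is at most $\sigma_{t,i}$. So Jensen's inequality yields
\[
\log\int f\,d\Pi_t\ge\log\frac{\gamma\kappa^{k-1}}{2^k}-\sum_i\kappa(3\sigma_{t,i}+u_i)-\Delta_{t,b}-\kappa|x_b(\hat\mu_t)-\hat x_{t,b}|.
\]
Combining these bounds with $u_i^2/(2\sigma_{t,i}^2)-\kappa u_i\ge-\kappa^2\sigma_{t,i}^2/2$ and $\sqrt{2\pi}\ge2$, we obtain
\[
\log W_t\ge Z_{t,b}-\tfrac12\log L-K_{t,b}+\log(k-1).
\]
If the rule stops at $t$ and names $a$, then $W_t\ge(k-1)/\delta$. By Ville's maximal inequality for nonnegative martingales, the probability that this ever happens is at most $\delta/(k-1)$. \qed

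\section{Proof of Theorem 2}\label{appD}

As in nonlinear renewal theory \cite{wood}, we compare $\tau$ with the passage time of the linear part, $\tau_0=\min\{t:\Lambda_t\ge\beta\}$. Let $n_1=\beta/(2\Gamma)$ and $n_2=\lceil2\beta/\Gamma\rceil$, and note that $L\le\beta\le2L$.

\emph{Step 1: localization.} For $t\ge\max(\nu,n_1)$, Lemma \ref{l4} gives $\sqrt L\,\sigma_{t,i}\asymp\sqrt{L/t}\le C$. With \eqref{track}, this shows that $K_{t,j}\le C(1+Y_t+\log^+(t/L))$. By \eqref{lin},
\begin{equation}\label{notyet}
\max(\nu,n_1)\le t<\tau\quad\Longrightarrow\quad\Lambda_t<\beta+C\big(1+Y_t+Q_t+\log^+(t/L)\big).
\end{equation}
For $t\ge n_2$, the conclusion implies $t\Gamma/2\le|M_t|+C(1+Y_t+Q_t+\log t)$. By \eqref{subg} and \eqref{Y}, this has probability at most $Ce^{-ct}$. Using \eqref{nu}, we get $\PP\{\tau>t\}\le Ce^{-c\sqrt t}$ for $t\ge n_2$. Hence $\E(\tau-n_2)^+\le C$.

Let $\mathcal E=\{\nu\le n_1\le\tau_0\}$. If $\tau_0<n_1$, then $\max_{t\le n_1}M_t\ge\beta/2$, which has probability at most $C/\beta$ by Doob's inequality. With \eqref{nu}, this gives $n_2\PP(\mathcal E^c)\le C$. It remains to bound $\min(\tau,n_2)$ on $\mathcal E$.

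\emph{Step 2: the delay after $\tau_0$.} Put $\bar Q=\max_{n_1\le t\le n_2}Q_t$. Doob's inequality gives $\E\bar Q\le C$. On $\mathcal E$, by \eqref{notyet}, every $t$ with $\tau_0\le t<\min(\tau,n_2)$ satisfies
\begin{equation}\label{c0}
\Lambda_t<\beta+C_0(1+Y_t+\bar Q).
\end{equation}
Choose $0<\eta'\le\eta/2$ with $(\|g\|_1+2C_0)\eta'\le\Gamma/2$, and let
\[
F_u=\sup_{t\ge u}\big(\|S_t-S_u\|-\eta'(t-u)\big)\ge0.
\]
Write $\mathcal F_u$ for the history before round $u$. Ville's inequality for the supermartingales behind \eqref{subg} gives, for every finite stopping time $u$,
\begin{equation}\label{F}
\PP\{F_u>z\mid\mathcal F_u\}\le2k\,e^{-2\eta'z/\sigma_{\max}^2}.
\end{equation}
The definitions of $F_u$ and $Y_t$ give
\begin{equation}\label{inc}
|\Lambda_{u+m}-\Lambda_u-m\Gamma|\le\|g\|_1(F_u+\eta'm),\qquad Y_{u+m}\le Y_u+2(F_u+\eta'm).
\end{equation}
In particular, $\tau_0$ is almost surely finite. Insert \eqref{inc} with $u=\tau_0$ into \eqref{c0} with $t=\tau_0+m$. Since $\Lambda_{\tau_0}\ge\beta$, the choice of $\eta'$ gives $m\Gamma/2\le C(1+Y_{\tau_0}+F_{\tau_0}+\bar Q)$. With Step 1 and \eqref{F}, we conclude that
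\begin{equation}\label{delay}
\E\tau\le\E\tau_0+C(1+\E Y_{\tau_0}).
\end{equation}

\emph{Step 3: the noise and the overshoot at $\tau_0$.} For a large constant $C_4$, let
\[
J=\sum_{u\ge0}(1+F_u)\,\mathbf 1\{0<\beta-\Lambda_u\le C_4(1+F_u)\}.
\]
For $u=\tau_0-1$, \eqref{inc} gives $\Lambda_{\tau_0}-\Lambda_u\le C_4(1+F_u)$. This index therefore contributes to $J$, and $\Lambda_{\tau_0}-\beta\le C_4J$.

If $Y_{\tau_0}>0$, let $u<\tau_0$ attain the maximum that defines it. Then $0<Y_{\tau_0}\le F_u-\eta(\tau_0-u)/2$, so $\tau_0-u\le2F_u/\eta$. By \eqref{inc}, $0<\beta-\Lambda_u\le\Lambda_{\tau_0}-\Lambda_u\le C_4F_u$. This index also contributes to $J$, and so $Y_{\tau_0}\le J$.

Conditioning each term of $J$ on $\mathcal F_u$ and using \eqref{F},
\[
\E J\le C\,\E\sum_{u\ge0}\mathbf 1\{\Lambda_u<\beta\}\,e^{-c(\beta-\Lambda_u)}.
\]
If $\Lambda$ first enters a given interval of length one at time $u$, then by \eqref{inc} it spends at most $C(1+F_u)$ rounds there in total. The expected number of such rounds is thus at most $C$. Summing over the intervals $[\beta-i-1,\beta-i)$, $i\ge0$, gives $\E J\le C$.

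Finally, optional stopping gives $\Gamma\,\E\min(\tau_0,n)=\E\Lambda_{\min(\tau_0,n)}\le\beta+C_4\E J$ for every $n$. So $\Gamma\E\tau_0\le\beta+C$, and \eqref{delay} completes the proof. \qed

\emph{Remark.} Fix $\mu^0\in\Theta$, and in Appendix \ref{appC} replace $f$ by the product of the $\mathcal N(\mu_i^0,\sigma_i^2/L)$ densities. Whenever the leader is wrong, the Gaussian integral gives $\log W_t\ge Z_t-\frac k2\log(1+t/L)-D_t(\mu^0)$. Stopping once this expression reaches $L$ is therefore $\delta$-correct. Under $\mu^0$ and aKG, $D_t(\mu^0)\le CQ_t$ for $t\ge\nu$. So \eqref{notyet} holds with $L$ in place of $\beta$, and $\Gamma(\mu^0)\E_{\mu^0}\tau\le L+C$. This is why Theorem \ref{t3} must allow an exceptional set.

\section{Proof of Theorem 3}

The sets $U\cap\Theta_a$ are compact, so we may assume $U\subset\Theta_1$. Constants in this section depend only on $U$, $k$ and the variances. Let $A=\{\tau<\infty,\hat I=1\}$.

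Fix $j\ne1$, and let $\lambda^j(\mu)$ be $\mu$ with coordinates $1$ and $j$ replaced by $x_j(\mu)$. Such a vector $\lambda$ is a limit of points of $\Theta\setminus\Theta_1$, and $\PP_\lambda(A\cap\{\tau\le n\})$ is continuous in $\lambda$ for each $n$. Hence $\PP_\lambda(A)\le\delta$.

\emph{Step 1: a $\delta$-correct algorithm estimates $\mu_j$.} Choose $c_0>0$ such that $c_0(\Delta_j+1)^2/\sigma_j^2\le1/2$ on $U$, and put $m=\lceil c_0L\rceil$. Let $\hat s$ be the average of the first $m$ samples of arm $j$ if $T_{\tau,j}\ge m$, and $0$ otherwise.

Take $\mu\in U$ with $\E_\mu\tau<\infty$, so that $\PP_\mu(A)\ge1-\delta$. Let $\mu'$ be $\mu$ with $\mu_j$ replaced by $\mu_1+1$. The event $A'=A\cap\{T_{\tau,j}<m\}$ has $\PP_{\mu'}(A')\le\delta$. It depends on arm $j$ only through its first $m-1$ samples. The likelihood ratio of $\mu$ to $\mu'$ for these samples has second moment $e^{(m-1)(\Delta_j+1)^2/\sigma_j^2}\le\delta^{-1/2}$ under $\mu'$. By the Cauchy--Schwarz inequality, $\PP_\mu(A')\le\delta^{1/4}$. Thus $\PP_\mu\{T_{\tau,j}<m\}\le2\delta^{1/4}$, and
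\begin{equation}\label{est}
\E_\mu\log\big(1+L(\hat s-\mu_j)^2\big)\le\frac{L\sigma_j^2}m+2\delta^{1/4}\log(1+L\mu_j^2)\le C.
\end{equation}

\emph{Step 2: integration over instances with a common alternative.} For $s\in\R$ define the random variable
\[
h(s)=\mathbf 1\{\tau<\infty\}\Big(1+\frac{\mathbf 1_A}\delta\Big)\frac{\sqrt L}{\pi(1+L(\hat s-s)^2)},
\]
and let $H_j(\mu)=\E_{\lambda^j(\mu)}h(\mu_j)$. The last factor of $h$ is a probability density in $s$. So $\int\E_\lambda h(s)\,ds\le2$ for every $\lambda\in\lambda^j(U)$.

Now change variables from $\mu$ to $(x_j(\mu),\mu_2,\dots,\mu_k)$ by \eqref{cov}. The vector $\lambda^j(\mu)$ is determined by the $k-1$ new coordinates other than $\mu_j$, and these range over a compact set. Integrating first over $\mu_j$ gives
\begin{equation}\label{H}
\int_UH_j(\mu)\,d\mu\le C.
\end{equation}

\emph{Step 3: change of measure.} Again let $\E_\mu\tau<\infty$, and let $\ell_j$ be the log-likelihood ratio of $\mu$ to $\lambda^j(\mu)$ at time $\tau$. By \eqref{est} and $\delta L\le1$,
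\[
\E_\mu\log h(\mu_j)\ge(1-\delta)L+\tfrac12\log L-C\ge\beta-C.
\]
Since $h$ vanishes on $\{\tau=\infty\}$, a change of measure and Jensen's inequality give
\[
H_j(\mu)=\E_\mu[h(\mu_j)e^{-\ell_j}]\ge c\exp(\beta-\E_\mu\ell_j).
\]
By Wald's identity, $\E_\mu\ell_j=\sum_{i\in\{1,j\}}\E_\mu[T_{\tau,i}]\,(\mu_i-x_j(\mu))^2/(2\sigma_i^2)$. So \eqref{dual} gives $\sum_{j\ne1}q_j\E_\mu\ell_j=\Gamma(\mu)\E_\mu\tau$. Consequently,
\[
\exp\{\beta-\Gamma(\mu)\E_\mu\tau\}\le C\prod_{j\ne1}H_j(\mu)^{q_j}\le C\sum_{j\ne1}H_j(\mu).
\]
This holds trivially when $\E_\mu\tau=\infty$. Integrating over $U$ and using \eqref{H} proves \eqref{kraft}.

\emph{Step 4: consequences.} If $U$ has positive volume, \eqref{kraft} gives $\sup_{\mu\in U}\Gamma(\mu)\E_\mu\tau\ge\beta-\log(C_U/\mathrm{vol}(U))$. The matching upper bound follows from Proposition \ref{p3} and Theorem \ref{t2}, whose constant is uniform on $U$.

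For the last assertion, take any sequence $\delta\to0$. By \eqref{kraft} and Fatou's lemma, $\liminf\exp\{\beta-\Gamma(\mu)\E_\mu\tau_\delta\}$ is finite for almost every $\mu\in U$. At each such $\mu$, Theorem \ref{t2} gives $\liminf(\E_\mu\tau^{\text{aKG-}\delta}-\E_\mu\tau_\delta)<\infty$. Countably many compact sets cover $\Theta$, which finishes the proof. \qed

\end{document}
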